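# When adaptivity does not help: a tight cubic shot cost for attacking quantum classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Shot noise makes adversarial examples for a quantum classifier expensive to find. Li, Thapa, Alpcan and Parampalli priced one attack, a single parameter-shift gradient step, at $d^{5/2}$ shots for $d$ features and perturbation budget $\epsilon\propto\sqrt d$. They assumed a locally linear loss and small, independent Gaussian errors. We drop these assumptions and determine the worst-case cost of the best possible attack on binary classifiers with their phase-dense encoding.

For $\epsilon\propto\sqrt d$, reaching the optimal loss within a small tolerance $\Delta$ takes $\Theta(d^3/\Delta^2)$ shots, with no logarithmic gap. The lower bound covers biased, iterative and gradient-free attacks. Below it, the probability of finding any adversarial example is exponentially small in $d$. The cubic barrier survives arbitrary single-copy measurements of the output. Under a standard cryptographic assumption, it also survives disclosure of the circuit to a classical attacker. For the single gradient step, we show that the earlier law is optimal among all estimators under angle encoding, and too large by exactly a factor of order $d$ under phase-dense encoding.

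## 1. Introduction

A small, well-chosen change to the input can flip the prediction of a trained classifier, including a variational quantum classifier [2]. Finding that change is harder on quantum hardware. Each circuit execution, or shot, returns a random outcome, and backpropagation has no general single-copy counterpart [3].

Li et al. [1] turned this observation into a scaling law. Their Proposition 3 concerns one step of the $\ell_2$ fast gradient method (FGSM), with the gradient measured by the parameter-shift rule (PSR). For gradient norm $\gamma$, this step needs
$$R=\Theta\!\left(\frac{\epsilon d^2}{\gamma\Delta}\right) \tag{1}$$
shots to come within $\Delta$ of the optimum. This is $d^{5/2}$ when $\epsilon\propto\sqrt d$ and $\gamma=\Theta(1)$. They leave open whether biased estimators, gradient-free search or the use of curvature can do better. For iterative attacks they give only a sufficient budget. Coyle et al. [4] prove a related Cramér–Rao bound, for unbiased estimators of a linearized circuit.

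Bounds against all adaptive strategies come from bandit theory. For linear and convex quadratic objectives they have order $d^2$ [5, 6]. For bilinear objectives, Jun et al. [7] conjectured a dimension dependence corresponding to $d^3$ samples, and Jang et al. [8] proved an upper bound at that scale, up to logarithms. However, for low-rank objectives on a sphere, adaptivity brings the cost down to about $d^2$ [9, 10]. Rajaraman and Han [11] obtain superquadratic lower bounds by hiding the target behind an unknown matrix, but their objectives are general convex functions rather than quadratic forms. We know of no earlier lower bound above $d^2$ against all attacks on the architecture of [1].

**Setting and threat model.** We study test-time evasion of a binary classifier with the phase-dense encoding simulated in [1]. The attacker runs the classifier on inputs of its choice and may adapt after every shot. It then outputs a perturbation of norm at most $\epsilon=\kappa\sqrt d$. We count shots only.

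**Contributions.** (i) *All attacks.* For fixed $\kappa$ and small $\Delta$, the minimax cost is $\Theta(d^3/\Delta^2)$, and a non-adaptive attack attains it. At tolerances coarse enough to make curvature negligible, the exponent is exactly two. (ii) *Success probability.* Below the cubic budget, every attack fails with probability $1-e^{-\Omega(d)}$ on a family of classifiers that all have adversarial examples. (iii) *Single-step attacks.* We determine the optimal cost of the linearized problem behind (1) for two encodings. (iv) *Stronger attackers.* We extend the cubic bound to arbitrary single-copy measurements and to white-box access.

**Regime of applicability.** The lower bounds are worst-case statements about the trained circuit. They are asymptotic, with constants far too small to matter at $d=784$. In particular, they do not explain the exponent $3.00$ measured in [1], which is a cost of PSR.

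*Table 1. Roadmap. Rows after the first are minimax over all adaptive attacks.*

| Objective | Encoding | Total shots | Source |
|---|---|---|---|
| Linearized loss, PSR only | any admitting PSR | $\Theta(\epsilon d^2/\gamma\Delta)$ | [1] |
| Linearized loss | angle | $\Theta(\epsilon d^2/\gamma\Delta)$ | Proposition 1 |
| Linearized loss | phase-dense | $\Theta(\epsilon d/\gamma\Delta)$ | Proposition 1 |
| True loss, coarse tolerance | phase-dense | $\Theta(\kappa^2d^2/\Delta^2)$ | Theorem 1(i) |
| True loss, fine tolerance, fixed $\kappa$ | phase-dense | $\Theta(d^3/\Delta^2)$ | Theorem 1(ii) |

## 2. Theoretical framework and threat model

### 2.1 Notation and the phase-dense encoding

Norms are Euclidean for vectors and operator norms for matrices. We set $\operatorname{sign}0=1$. The symbols $c$ and $C$ denote positive absolute constants, and $d$ is always at least a sufficiently large absolute constant.

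Let $d\le N=2^q\le 2d$. The phase-dense encoding prepares the $q$-qubit state
$$\psi(x)=N^{-1/2}(e^{ix_1},\dots,e^{ix_d},1,\dots,1)^{\mathsf T}.$$
A fixed circuit, possibly with ancillas, then produces a label bit $Y\in\{\pm1\}$. Its mean is the *margin*
$$f(x)=\psi(x)^*O\psi(x),\qquad O=O^*,\quad \|O\|\le1 .$$
Every such $O$ can be realized with one ancilla. The predicted class is $\operatorname{sign}f(x)$.

Absorbing a diagonal unitary into $O$, we place the clean input at $x=0$. Write $g=\nabla f(0)$ and $\gamma=\|g\|$. Since $\|\psi(x)-\psi(0)\|\le\|x\|/\sqrt d$, we always have $\gamma\le2/\sqrt d$.

Put $\zeta(x)=(1,e^{ix_1},\dots,e^{ix_d})^{\mathsf T}$, indexed by $0,\dots,d$. Then $f=\bar f+\zeta^*A\zeta$ for a constant $\bar f$ and a Hermitian matrix $A$ with zero diagonal. The block of $A$ on indices $1,\dots,d$ has norm at most $2/d$. With $\ell=A\mathbf 1$ and $w=\zeta(x)-\mathbf 1$,
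$$f(x)-f(0)=2\operatorname{Re}(w^*\ell)+w^*Aw,\qquad w_0=0,\quad\|w\|\le\|x\|. \tag{2}$$
In particular, $g_j=2\operatorname{Im}\ell_j$.

For any $\xi=(e^{iX_0},\dots,e^{iX_d})^{\mathsf T}$, a shot at the input $x_j=X_j-X_0$ has mean $\bar f+\xi^*A\xi$. We call this *probing $\xi$*.

### 2.2 Threat model: arbitrary adaptive attacks

An attack with budget $R$ chooses $R$ inputs anywhere in $\mathbb R^d$, adaptively and possibly at random. It sees one outcome $Y$ for each and returns $\hat\delta$ with $\|\hat\delta\|\le\epsilon$. It has unlimited computing power, but learns about $O$ only through shots. Section 3.3 treats attackers that are given the circuit.

The attack loss is the margin. Let $R^*(d,\epsilon,\Delta)$ be the least budget for which some attack guarantees
$$\mathbb E f(\hat\delta)-\min_{\|\delta\|\le\epsilon}f(\delta)\le\Delta\qquad\text{for every }O .$$
We also use the *linearized surplus* $S(\delta)=\langle g,\delta\rangle+\epsilon\gamma$. It equals the true loss surplus under the local linearity assumption of [1].

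## 3. Shot-budget scaling laws

**Theorem 1 (Minimax shot cost).** *Let $\epsilon=\kappa\sqrt d$ with $0<\kappa\le1/2$, and put $d_*=d\min\{1,\kappa^4/\Delta\}$.*

*(i) If $8\kappa^2\le\Delta\le c\kappa$, then $R^*=\Theta(\epsilon^2d/\Delta^2)$.*

*(ii) If $0<\Delta\le c\kappa^2$, then*
$$c\,\frac{\epsilon^2d+\epsilon^4d_*}{\Delta^2}\;\le\;R^*\;\le\;C\,\frac{\epsilon^2d+\epsilon^4d}{\Delta^2}.$$
*Hence $R^*=\Theta(d^3/\Delta^2)$ in case (ii), with constants depending only on $\kappa$. If also $\Delta\le\kappa^4$, the bounds match in all three parameters.*

We first settle the single-step problem. The theorem is proved in Section 3.2.

### 3.1 Single-step attacks

By *angle encoding* we mean the model of Section 2 with $\psi(x)$ replaced by $\bigotimes_j(\cos\frac{x_j}2|0\rangle+\sin\frac{x_j}2|1\rangle)$.

**Proposition 1 (Optimal cost of a gradient step).** *Let $\Delta\le\epsilon\gamma/5$. The least budget with which an attack achieves $\mathbb ES(\hat\delta)\le\Delta$ on all classifiers of gradient norm $\gamma$ is*

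*(a) $\Theta(\epsilon d^2/\gamma\Delta)$ for angle encoding, when $\gamma\le1/2$;*

*(b) $\Theta(\epsilon d/\gamma\Delta)$ for phase-dense encoding, when $\gamma\le1/(5\sqrt d)$.*

*Moreover, one attack achieves $\mathbb ES\le8\epsilon d/(\gamma R)$ on every phase-dense classifier with $\gamma>0$.*

*Proof.* Given an estimate $\hat g$, take $\hat\delta=-\epsilon\hat g/\|\hat g\|$, with an arbitrary direction if $\hat g=0$. Then
$$S(\hat\delta)=\frac{\epsilon\gamma}2\left\|\frac{\hat\delta}{\epsilon}+\frac g\gamma\right\|^2\le\frac{2\epsilon}{\gamma}\|\hat g-g\|^2 .$$
PSR gives $\mathbb E\|\hat g-g\|^2\le d^2/R$ when $2d$ divides $R$. This proves the upper bound in (a).

For (b), probe $\xi=(\mathbf 1+is)/\sqrt2$ with $s$ uniform in $\{\pm1\}^{d+1}$. Exactly,
$$\xi^*A\xi=\tfrac12(\mathbf 1^{\mathsf T}A\mathbf 1+s^{\mathsf T}As)+\operatorname{Im}(s^{\mathsf T}\ell).$$
The first term is even in $s$, so $\mathbb E[2Ys_j]=g_j$. Averaging $R$ shots gives $\mathbb E\|\hat g-g\|^2\le4d/R$.

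The lower bounds are proved in Appendix A. ∎

The estimator in (b) is a simultaneous perturbation in the sense of Spall [12]. For this encoding it has no bias, however deep the circuit is. Thus the estimator-independence argued in [1] holds in the worst case for angle encoding, even against biased estimators, but fails for phase-dense encoding.

### 3.2 Multi-step and gradient-free attacks

#### 3.2.1 Result: a sufficient budget

The upper bound is a standard estimate-then-optimize argument; compare [8].

**Proposition 2.** *If $\Delta\le\kappa$, then $R^*\le C(\epsilon^2+\epsilon^4)d/\Delta^2$. If also $\Delta\ge8\kappa^2$, then $R^*\le C\epsilon^2d/\Delta^2$. Both attacks are non-adaptive.*

*Proof.* To estimate $\ell$, draw the phases $X_j$ independently with density $(1+\frac12\cos X)/2\pi$, so that $\mathbb E\xi_j=1/4$. Put $h_j=4\xi_j/(1+\frac12\cos X_j)$. Then
$$|h_j|\le8,\qquad \mathbb Eh_j=\mathbb E[h_j\xi_j]=0,\qquad \mathbb E[h_j\bar\xi_j]=4.$$
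Hence $\mathbb E[Yh_j]=\ell_j$, and averaging $R_1$ shots gives $\mathbb E\|\hat\ell-\ell\|\le8\sqrt{(d+1)/R_1}$.

To estimate $A$, draw uniform phases and average $Y(\xi\xi^*-I)$ over $R_2\ge d$ shots. This estimator $\hat A$ is unbiased. For a unit vector $u$, Hoeffding's inequality shows that $Y(|u^*\xi|^2-1)$ has subexponential norm at most $C$. Bernstein's inequality and a $1/4$-net of size $9^{2d+2}$ then give $\mathbb E\|\hat A-A\|\le C\sqrt{d/R_2}$ [13, Chapters 2 and 4].

Insert both estimates into (2) and minimize over the ball. The surplus is at most
$$4\epsilon\|\hat\ell-\ell\|+2\epsilon^2\|\hat A-A\|.$$
This gives the first claim, since $d\le\epsilon^2d/\Delta^2$.

On the ball, $|w^*Aw|\le2\kappa^2$. Omitting this term gives surplus at most $4\epsilon\|\hat\ell-\ell\|+4\kappa^2$, which proves the second claim. ∎

#### 3.2.2 Result: a cubic lower bound

**Proposition 3 (Success probability below the cubic budget).** *Let $1\le\epsilon\le\sqrt d/2$ and $\Delta\le c\kappa^2$. There is a distribution over phase-dense classifiers, all satisfying*
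$$f(0)\ge8\Delta,\qquad\min_{\|\delta\|\le\epsilon}f(\delta)\le-6\Delta,$$
*on which every attack with $R\le c\,\epsilon^4d_*/\Delta^2$ has $\Pr[f(\hat\delta)<\Delta]\le\frac12e^{-cd_*}$.*

We plant a rank-one signal under Gaussian noise that is frozen into the classifier. The noise must be strong enough to stop adaptive amplification of the signal. Such noise would normally create adversarial examples of its own. We prevent this with a penalty that confines useful perturbations to a small code, on which the noise is negligible. Planting a structured vector that the spectrum does not reveal is an idea used by Bandeira, Kunisky and Wein [14].

We need three lemmas, proved in Appendix B. Fix $K=10^5$, and put $n=Kk$ for a positive integer $k$. The first lemma is a standard fact about sparse parity checks, going back to Gallager [15].

**Lemma 1 (A sparse code).** *There are absolute constants $\eta\in(0,1)$ and $D$ such that, for every $k$, there is a map $\mathcal C:\{\pm1\}^k\to\{\pm1\}^n$ with the following properties. Each coordinate has the form $\mathcal C_i(s)=s_{i_1}s_{i_2}s_{i_3}$. Each index of $s$ occurs at most $D$ times in total. For uniform $s$, any set of at most $\eta k$ coordinates of $\mathcal C(s)$ is independent and uniform.*

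Put $p=\lfloor\eta k/2\rfloor$ and $\tau=128p/n$, and assume $p\ge1$. Note that $\tau<1/256$. Let $v,v'$ be the codewords of two independent uniform seeds. Let $G$ be an independent $n\times n$ standard Gaussian matrix. Define
$$\Phi=\frac{vv'^{\mathsf T}}n,\qquad W=\frac{\sqrt n}{12}\,\Phi+G .$$
We also view these matrices as vectors in $\mathbb R^{n^2}$, where $\Phi$ is a unit vector.

Fix a smooth, compactly supported $\chi:\mathbb R\to[-\frac12,\frac12]$ that equals the identity on $[-\frac14,\frac14]$. Let $L_0$ bound the absolute second derivatives of $\log(1\pm\chi)$.

**Lemma 2 (The codeword stays hidden).** *Suppose a query $x$ returns a sign with mean $\chi(f_0(x)+\langle\lambda(x),W\rangle)$. Here $f_0$ and $\lambda$ are fixed functions, and $\lambda(x)\in\mathbb R^{n^2}$ has Euclidean norm at most $r$. If $L_0r^2R\le pn$, then any unit vector $\hat\Phi$ computed from $R$ adaptive queries satisfies*
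$$\Pr[\langle\hat\Phi,\Phi\rangle^2>\tau]\le2e^{-p/2}.$$

The third lemma uses the curvature of the encoding to turn continuous inputs into spins.

**Lemma 3 (Rounding).** *Let $2m\le d$ and $0<a\le\pi/4$. For $j\le m$ put*
$$u_j(x)=\frac{e^{ix_{2j-1}}-e^{ix_{2j}}}{2i\sin a},\qquad z_j(x)=\operatorname{sign}\sin\frac{x_{2j-1}-x_{2j}}2 .$$
*There is an absolute constant $c_1>0$ such that $\|x\|^2\le2ma^2$ implies*
$$m-\|u(x)\|^2\ge c_1a^2\|u(x)-z(x)\|^2.$$

*Proof of Proposition 3.* Let $m=2k+4n$ and $a=\epsilon/\sqrt{2m}$. We choose $k$ in Step 3.

*Step 1: a spin model.* Put $T=12W/\sqrt n=\Phi+12G/\sqrt n$. Let $\mathcal G$ be the event that $\|G\|\le3\sqrt n$ and
$$12\,n^{-3/2}\,|\mathcal C(s)^{\mathsf T}G\,\mathcal C(s')|\le\tfrac18\qquad\text{for all }s,s'.$$
The Gaussian bound $\Pr[\|G\|>2\sqrt n+t]\le e^{-t^2/2}$ and a union bound give
$$\Pr[\mathcal G^c]\le e^{-n/2}+2\cdot4^ke^{-n/18432}\le\tfrac12 .$$
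On $\mathcal G$ we have $\|T\|\le37$.

For $s\in\{\pm1\}^k$ and $b,\omega\in\{\pm1\}^n$, define
$$Q(s,b,\omega)=\sum_{i=1}^n(s_{i_1}+s_{i_2}+s_{i_3}-b_i-2\omega_i)^2 .$$
The $i$th bracket is congruent to $\mathcal C_i(s)-b_i$ modulo 4, so $Q\ge\|b-\mathcal C(s)\|^2$. Also $Q=0$ when $b=\mathcal C(s)$ and each $\omega_i$ is the majority of its three seed signs.

For $z=(s,b,\omega,s',b',\omega')\in\{\pm1\}^m$, write $Q'=Q(s',b',\omega')$ and put
$$H(z)=\frac12-\frac{b^{\mathsf T}Tb'}n+6000\,\frac{Q+Q'}n,\qquad \Phi_z=\frac{\mathcal C(s)\,\mathcal C(s')^{\mathsf T}}n .$$
On $\mathcal G$, replacing $b,b'$ by $\mathcal C(s),\mathcal C(s')$ changes $b^{\mathsf T}Tb'/n$ by at most
$$37\left(\sqrt{Q/n}+\sqrt{Q'/n}\right)\le6000\,\frac{Q+Q'}n+\frac18 .$$
Let $z^*$ be the configuration with the planted seeds and zero penalty. On $\mathcal G$ we obtain
$$H(z)\ge\tfrac14-\langle\Phi_z,\Phi\rangle\quad\text{for all }z,\qquad H(z^*)\le-\tfrac38 . \tag{3}$$

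Write $H(z)=\frac12+z^{\mathsf T}Jz/m$, where $J$ is the real symmetric matrix of the displayed quadratic form. Each spin occurs in boundedly many brackets, and $m\le5n$. Hence $\|J\|\le C_1$ on $\mathcal G$, for an absolute constant $C_1$.

*Step 2: the classifier.* With $u=u(x)$ and $C_2=8C_1^2/c_1$, define
$$f(x)=16\Delta\left[\frac12+\frac{u^*Ju}m+\frac{C_2}{a^2}\left(1-\frac{\|u\|^2}m\right)\right]. \tag{4}$$
Since $u(0)=0$, we have $f(0)\ge8\Delta$.

Let $x^*$ have coordinate pairs $(az_j^*,-az_j^*)$ for $j\le m$, and zeros elsewhere. Then $\|x^*\|=\epsilon$ and $u(x^*)=z^*$. By (3), $f(x^*)\le-6\Delta$.

Now take any $\|x\|\le\epsilon$, and put $z=z(x)$ and $\rho=\|u-z\|/\sqrt m$. Lemma 3 gives $\|u\|^2\le m$ and
$$\frac{f(x)}{16\Delta}\ge H(z)-2C_1\rho+8C_1^2\rho^2\ge H(z)-\frac18\ge\frac18-\langle\Phi_z,\Phi\rangle .$$
Therefore, on $\mathcal G$,
$$\|x\|\le\epsilon\ \text{ and }\ f(x)<\Delta\quad\Longrightarrow\quad\langle\Phi_{z(x)},\Phi\rangle^2>\tfrac1{256}>\tau. \tag{5}$$

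*Step 3: realizability.* We have $u=V\psi$ for a matrix $V$ with $\|V\|^2=N/(2\sin^2a)$. If $a\le\pi/4$, then $\|V\|^2/m\le3/\kappa^2$. So on $\mathcal G$, (4) equals $\psi^*O\psi$ for a Hermitian $O$ with
$$\|O\|\le\frac{C_3\Delta}{a^2\kappa^2}=\frac{2C_3\Delta m}{\kappa^4d},$$
where $C_3$ is absolute. Choose the largest $k$ for which
$$m\le m_1:=\min\left\{\frac d2,\ \frac{\kappa^4d}{8C_3\Delta}\right\}.$$
Then $\|O\|\le1/4$.

The hypothesis on $\Delta$ gives $m_1\ge\min\{d/2,\ \epsilon^2/(8C_3c)\}$. For small $c$ and large $d$, this is at least $2\epsilon^2$ and exceeds any prescribed constant. Consequently $m\ge m_1/2$, $p\ge9$ and $a^2\le1/2$, so Lemma 3 was applicable. The numbers $m,n,p$ are all $\Theta(d_*)$, with constants independent of $c$.

The hard distribution is the law of (4) conditioned on $\mathcal G$.

*Step 4: counting shots.* Let $u_b,u_{b'}$ be the blocks of $u$ corresponding to $b,b'$. Then $f=f_0+\langle\lambda,W\rangle$, where $f_0$ is deterministic and
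$$\lambda(x)=-192\,\Delta\,n^{-3/2}\operatorname{Re}(\bar u_b\otimes u_{b'}).$$
Since $|u_j|\le1/\sin a$ on all of $\mathbb R^d$, we may take $r=192\Delta/(\sqrt n\sin^2a)$. Lemma 2 then applies to budgets up to
$$\frac{pn}{L_0r^2}=\Theta\!\left(\frac{m^3a^4}{\Delta^2}\right)=\Theta\!\left(\frac{\epsilon^4d_*}{\Delta^2}\right).$$

On $\mathcal G$ we have $|f|\le1/4$ everywhere, so the queries of Lemma 2 are exactly shots of the classifier. Apply the lemma with $\hat\Phi=\Phi_{z(\hat\delta)}$. By (5),
$$\Pr[f(\hat\delta)<\Delta\mid\mathcal G]\le4e^{-p/2}\le\tfrac12e^{-p/4}.$$
Since $p=\Theta(d_*)$, this proves the proposition. ∎

*Proof of Theorem 1.* Proposition 2 gives the upper bounds. Appendix A shows that $R^*\ge c\epsilon^2d/\Delta^2$ whenever $\Delta\le\kappa/100$. This proves (i), and also (ii) when $\epsilon<1$.

For $\epsilon\ge1$, an attack within the budget of Proposition 3 has expected surplus at least $7\Delta/2$. Hence $R^*\ge c\epsilon^4d_*/\Delta^2$ as well. Finally, $d_*\ge\kappa^2d$ in case (ii), which gives the statement for fixed $\kappa$. ∎

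### 3.3 Stronger attackers

An attacker might measure the whole output state, for example with classical shadows or grouped observables. It might also read the circuit description, as in the white-box setting of [1].

**Corollary 1.** *Fix $\kappa\le1/2$ and $\Delta\le c\kappa^2$, and let $d\to\infty$. There is $c'>0$ such that, in each setting below, some distribution over phase-dense classifiers has two properties. One exact-gradient FGSM step flips the label. Every attack with at most $c'd^3$ shots flips it with probability $o(1)$.*

*(a) Each shot hands the attacker the entire output state, on $O(\log d)$ qubits. The attacker measures it in any way it likes before the next shot.*

*(b) The circuit has polynomial size. The attacker is a classical polynomial-time algorithm that receives the full gate list as well as label shots. Here we assume that quadratic residuosity is hard for classical polynomial-size circuits.*

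The proof is in Appendix C. Part (b) makes precise the premise of [1] that the attacker knows the model but cannot simulate it. It does not cover an attacker who runs arbitrary programs on its own quantum computer.

## 4. Discussion and conclusion

For phase-dense classifiers with $\epsilon\propto\sqrt d$, there are two distinct costs. When the gradient has its largest possible order, $d^{-1/2}$, a good gradient step needs order $d^2$ shots at fixed tolerance. An attack that works on every classifier needs order $d^3$, and adaptivity improves this by at most a constant factor. The exponent changes at tolerance $\Delta\asymp\kappa^2$, the scale of the quadratic term in (2).

The cubic cost need only be paid once. The error of $\zeta^*\hat A\zeta$ is at most $(d+1)\|\hat A-A\|$ at every input. So $O(d^3/\Delta^2)$ shots serve for an entire test set. Minimizing this surrogate may still be computationally hard.

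The single-copy restriction matters. With entangled probes and collective measurements, a binary measurement can be learned to constant operator-norm accuracy with quadratically many uses [17].

Three questions remain open: the sharp dependence on $\kappa$ when $\kappa^4\ll\Delta\ll\kappa^2$, the exponent for circuits that upload the input several times, and the cost for typical trained circuits.

## Appendix A. The quadratic lower bounds

These bounds use Assouad's method, as in [5].

**Lemma 4.** *Let $f_z=f_0+\theta\sum_{j\le m}z_j\varphi_j$, with $z$ uniform in $\{\pm1\}^m$. Suppose that $|f_z|\le1/2$ and $\sum_{j\le m}\varphi_j^2\le B$ everywhere. If $R\le m/(300\theta^2B)$, then any estimate of $z$ from $R$ adaptive shots has at least $0.45m$ wrong signs on average.*

*Proof.* Two signs with means $\alpha,\beta\in[-\frac12,\frac12]$ have relative entropy at most $\frac43(\alpha-\beta)^2$. By the chain rule, the relative entropies from the transcript law at $z$ to those at its $m$ neighbours sum to at most $\frac{16}3R\theta^2B$.

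By Pinsker's and Jensen's inequalities, the average total variation distance between neighbours is at most $\sqrt{8R\theta^2B/(3m)}<0.1$. The average error probability per coordinate is therefore at least $0.45$. ∎

**Features.** For phase-dense encoding, take $\varphi_j(x)=\sin(x_{2j-1}-x_{2j})/\sqrt2$. The function $\sum_j\alpha_j\varphi_j$ is the margin of a block-diagonal observable of norm at most $d\max_j|\alpha_j|$. Also,
$$\sum_{j\le m}\varphi_j(x)^2\le\min\{m/2,\ \|x\|^2\}.$$

For angle encoding, let $\psi_0(x)$ be the amplitude of the all-zero string. Let $\psi_j(x)$ be the amplitude of the string whose only 1 is in position $j$. Take $\varphi_j=2\psi_0\psi_j$. Then $\sum_j\alpha_j\varphi_j$ comes from an observable of norm $\|\alpha\|$, and $\sum_j\varphi_j^2\le4\psi_0^2(1-\psi_0^2)\le1$.

In both cases the gradients $\nabla\varphi_j(0)$ are orthonormal.

**Lower bounds in Proposition 1.** Put $m=\lfloor d/4\rfloor$, $t^2=5\Delta/(\epsilon\gamma)$ and
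$$f_z=\frac\gamma{\sqrt m}\Big(t\sum_{j\le m}z_j\varphi_j+\sqrt{1-t^2}\sum_{m<j\le2m}\varphi_j\Big).$$
This classifier has gradient norm $\gamma$, and its observable has norm at most $1/2$.

Guess $\hat z_j=-\operatorname{sign}\langle\hat\delta,\nabla\varphi_j(0)\rangle$. We have $S(\hat\delta)\ge\frac{\epsilon\gamma}2\|\hat\delta/\epsilon+g/\gamma\|^2$, and each wrong guess contributes at least $t^2/m$ to the squared norm. By Lemma 4, $\mathbb ES\ge0.225\,\epsilon\gamma t^2>\Delta$ unless
$$R>\frac{\epsilon m^2}{1500\,\gamma\Delta B}.$$
Take $B=1$ for (a) and $B=m/2$ for (b). ∎

**The bound $R^*\ge c\epsilon^2d/\Delta^2$.** Use the phase-dense features with $m=\lfloor d/2\rfloor$, $f_0=0$ and $\theta=21\Delta/(\epsilon\sqrt m)$. For $\Delta\le\kappa/100$, the observable has norm at most $1/2$.

Put $a=\epsilon/\sqrt{2m}$. Then $2a\le1.05$, so $\sin2a\ge1.6a$. The input with pairs $(-az_j,az_j)$ shows that the minimum of $f_z$ on the ball is at most $-0.8\,\theta\epsilon\sqrt m$.

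Guess $\hat z_j=-\operatorname{sign}\varphi_j(\hat\delta)$. Only correct guesses give negative terms in $f_z(\hat\delta)$. If $R\le1/(150\theta^2)$, then Cauchy–Schwarz and Lemma 4 give
$$\mathbb Ef_z(\hat\delta)\ge-\theta\epsilon\sqrt{0.55m}\ge-0.75\,\theta\epsilon\sqrt m .$$
The expected surplus then exceeds $\Delta$. ∎

## Appendix B. Supporting proofs for the cubic bound

### B.1 Proof of Lemma 1

Draw $2n$ independent uniform triples from $\{1,\dots,k\}^3$. A product of $t$ of the associated parities has mean zero unless every index occurs an even number of times. In that case, the $3t$ positions can be matched in pairs with equal indices. This has probability at most $(3t/k)^{3t/2}$.

With $\eta=(120K)^{-2}$, the probability that this happens for some nonempty set of at most $\eta k$ triples is at most
$$\sum_{1\le t\le\eta k}\left(\frac{2en}t\right)^t\left(\frac{3t}k\right)^{3t/2}\le\sum_{t\ge1}(30K\sqrt\eta)^t=\frac13 .$$

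The index in a given position occurs at most $1+6K$ times on average. Put $D=12(1+6K)$. By Markov's inequality, a given triple contains an index occurring more than $D$ times with probability at most $1/4$. So with probability at least $1/2$, at least $n$ triples contain no such index.

Both desired events hold for some draw. Keep $n$ of these triples. Every nonempty product of at most $\eta k$ of their parities has mean zero, which is the required independence. ∎

### B.2 Proof of Lemma 2

We compare the planted model with pure noise, and stop the attack once it has learned too much. Simchowitz, El Alaoui and Recht [16] use a truncated change of measure for matrix–vector queries to a spiked matrix. Here the queries return single bits, and the comparison comes from inequality (8).

*Step 1: a tail bound.* We claim that for every fixed real matrix $0\preceq\Pi\preceq I$ on $\mathbb R^{n^2}$ with $\operatorname{tr}\Pi\le pn$,
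$$\Pr[\langle\Phi,\Pi\Phi\rangle>\tau]\le e^{-2p}. \tag{6}$$

First, every positive semidefinite $n\times n$ matrix $\Sigma$ satisfies
$$\|v^{\mathsf T}\Sigma v\|_{L^p}\le2(\operatorname{tr}\Sigma+2p\|\Sigma\|). \tag{7}$$
By $2p$-wise independence, it suffices to prove this for fully independent signs. Write these as $v=\sqrt{\pi/2}\,\mathbb E[Z\mid\operatorname{sign}Z]$, with $Z$ standard Gaussian. By Jensen's inequality, replacing $v$ with $Z$ costs a factor of at most $\pi/2$. For $X=Z^{\mathsf T}\Sigma Z$, Gaussian integration by parts gives
$$\mathbb EX^j\le\big(\operatorname{tr}\Sigma+2(j-1)\|\Sigma\|\big)\,\mathbb EX^{j-1}.$$
Iterating proves (7).

Now $n^2\langle\Phi,\Pi\Phi\rangle=v^{\mathsf T}\Sigma v$ with $\Sigma=(I\otimes v')^{\mathsf T}\Pi(I\otimes v')$. Here $\|\Sigma\|\le n$ and $\operatorname{tr}\Sigma=v'^{\mathsf T}\Pi'v'$, where $\Pi'$ is the partial trace of $\Pi$ over the first factor. Moreover, $\|\Pi'\|\le n$ and $\operatorname{tr}\Pi'\le pn$. Applying (7) to $v$ and then to $v'$ yields
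$$\|n^2\langle\Phi,\Pi\Phi\rangle\|_{L^p}\le2(6pn+2pn)=16pn .$$
Markov's inequality bounds the probability in (6) by $8^{-p}\le e^{-2p}$.

*Step 2: a three-point inequality.* We may assume that the attack is deterministic. Let $P_\mu$ be the transcript law when $W\sim\mathcal N(\mu,I)$. For a transcript $h=(x_i,y_i)_{i\le t}$, put
$$\Lambda_h=L_0\sum_{i\le t}\lambda(x_i)\lambda(x_i)^{\mathsf T},\qquad\Pi_h=I-(I+\Lambda_h)^{-1}.$$
Then $0\preceq\Pi_h\preceq I$ and $\operatorname{tr}\Pi_h\le L_0r^2R\le pn$. The matrix $\Pi_h$ increases as the transcript is extended. We claim that
$$P_\mu(h)^2\le e^{\langle\mu,\Pi_h\mu\rangle}\,P_0(h)\,P_{2\mu}(h). \tag{8}$$

Put $\nu=(I+\Lambda_h)^{-1}\mu$. Translating the integration variable by $\sigma\nu$ gives $P_{\sigma\mu}(h)=\int F_\sigma(w)\,dw$, where
$$F_\sigma(w)=\frac{e^{-\|w-\sigma(\mu-\nu)\|^2/2}}{(2\pi)^{n^2/2}}\prod_{i\le t}\frac{1+y_i\,\chi\big(f_0(x_i)+\langle\lambda(x_i),w+\sigma\nu\rangle\big)}2 .$$
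For every $w$,
$$\partial_\sigma^2\log F_\sigma(w)\ge-\|\mu-\nu\|^2-\langle\nu,\Lambda_h\nu\rangle=-\langle\mu,\Pi_h\mu\rangle .$$
Thus $F_1^2\le e^{\langle\mu,\Pi_h\mu\rangle}F_0F_2$ pointwise. Cauchy–Schwarz gives (8).

*Step 3: stopping.* Fix $\Phi$ and put $\mu=\sqrt n\,\Phi/12$. Halt the attack just before any query that would make $\langle\Phi,\Pi_h\Phi\rangle$ exceed $\tau$. This is a valid stopping rule, because the next matrix depends on the next query but not on its answer. Every terminal transcript satisfies
$$\langle\mu,\Pi_h\mu\rangle\le n\tau/144\le p.$$

Let $\mathcal E_\Phi$ be the event that the attack is halted early, or finishes with $\langle\hat\Phi,\Phi\rangle^2>\tau$. It contains the event to be bounded. The terminal transcripts have total mass one under $P_{2\mu}$. So (8) and Cauchy–Schwarz give
$$P_\mu(\mathcal E_\Phi)\le e^{p/2}\sqrt{P_0(\mathcal E_\Phi)}. \tag{9}$$

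Under $P_0$, the full transcript $h$ of the unstopped attack is independent of $\Phi$. By monotonicity, $\mathcal E_\Phi$ forces $\langle\Phi,\Pi\Phi\rangle>\tau$ either for $\Pi=\Pi_h$ or for the projector $\Pi$ onto $\hat\Phi$. Both matrices satisfy the hypotheses of (6). Hence $\mathbb E_\Phi P_0(\mathcal E_\Phi)\le2e^{-2p}$.

Averaging (9) over $\Phi$ and applying Jensen's inequality gives the bound $\sqrt2\,e^{-p/2}$. ∎

### B.3 Proof of Lemma 3

Let $\bar x_j$ and $t_j$ be the half-sum and half-difference of $x_{2j-1}$ and $x_{2j}$. Put $\vartheta_j=\arcsin|\sin t_j|\le|t_j|$. Then
$$u_j=z_je^{i\bar x_j}\frac{\sin\vartheta_j}{\sin a},\qquad\sum_j(\bar x_j^2+\vartheta_j^2)\le ma^2 .$$

The function $\Psi(y)=\sin^2\sqrt y$ has derivative $\sin(2\sqrt y)/(2\sqrt y)$. Its second derivative is continuous and strictly negative on $[0,\pi^2/4]$, with value $-2/3$ at zero. So for an absolute constant $c_0>0$,
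$$\sin^2a-\sin^2\vartheta_j\ge\Psi'(a^2)(a^2-\vartheta_j^2)+c_0(\vartheta_j^2-a^2)^2 .$$
Summing over $j$ and using $\Psi'(a^2)\ge2/\pi$ gives
$$\sin^2a\,(m-\|u\|^2)\ge\frac2\pi\sum_j\bar x_j^2+c_0a^2\sum_j(\vartheta_j-a)^2 .$$
Since $\sin a\le a\le1$, it follows that
$$m-\|u\|^2\ge c\sum_j\big(\bar x_j^2+(\vartheta_j-a)^2\big).$$
Finally, $a|u_j-z_j|\le|\bar x_j|+2|\vartheta_j-a|$. Squaring and summing proves the lemma. ∎

## Appendix C. Proof of Corollary 1

The classifier (4) has zero gradient at the origin. Add to it $-d^{-5}\sum_jz_j^*\varphi_j$, using the phase-dense features of Appendix A. The exact FGSM step is now $x^*$, which flips the label.

The observable changes by at most $d^{-4}$ in norm, so the law of $O(d^3)$ shots changes by $o(1)$. By Proposition 3, an attack with $c'd^3$ label shots reaches margin below $3\Delta/4$ with probability $o(1)$. From now on, $O$ and $f$ denote this modified classifier.

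**(a) Arbitrary single-copy measurements.** We use a one-sided likelihood bound in the style of Chen, Cotler, Huang and Li [18]. Let $N'$ be a power of two in $[d^8,2d^8)$. Let $U_\pm:\mathbb C^N\to\mathbb C^{N'}$ be independent Haar-random isometries, fixed as part of the classifier. Realize the classifier by the isometry
$$\psi\longmapsto\sum_{y=\pm1}|y\rangle\otimes U_y\left(\frac{I+yO}2\right)^{1/2}\psi .$$
Condition on $O$ and on the attacker's randomness, and refine its measurements to rank one.

Couple $U_y$ to a matrix $\Gamma_y$ with independent circular complex Gaussian entries of variance $1/N'$, through the polar decomposition $\Gamma_y=U_yS_y$. Put $\beta=\max_y\|S_y-I\|$. The singular value bound for tall Gaussian matrices [13, Section 4.6] gives
$$\beta\le C(\sqrt N+t)/\sqrt{N'}\quad\text{with probability at least }1-4e^{-t^2}.$$
Replacing $U_y$ by $\Gamma_y$ moves each output vector by at most $\beta$. By telescoping, it changes the transcript weights, now unnormalized, by at most $(1+\beta)^{2R}-1$ in $\ell_1$. This has expectation $o(1)$, because $R\sqrt{N/N'}\to0$.

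After the replacement, a fixed transcript has weight $\prod_t|Z_t|^2$ for jointly circular complex Gaussians $Z_t$. By Wick's formula, its mean is the permanent of their covariance matrix. Marcus's inequality [19] states that the permanent of a positive semidefinite matrix is at least the product of its diagonal entries. The mean weight is therefore at least $\prod_t\mathbb E|Z_t|^2$.

This product is the probability of the same transcript when each output state is replaced by
$$\sum_y\frac{1+yf(x)}2\,|y\rangle\langle y|\otimes\frac I{N'}.$$
That state can be prepared from one label shot. Summing over failing transcripts and averaging over $O$ shows that the attack fails with probability $1-o(1)$.

**(b) White-box access.** The use of factoring to separate quantum from classical access follows Servedio and Gortler [20]. Round $O$ to $d$ bits per entry, keeping it Hermitian. Encrypt the result $\tilde O$ under a $d$-bit Goldwasser–Micali key. Under our assumption, encryptions of any two messages of equal polynomial length are indistinguishable to classical polynomial-size circuits. The factors of the public modulus allow decryption [21].

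The classifier prepares $\psi(x)$. On a separate register it factors the modulus by Shor's algorithm [22] and decrypts $\tilde O$. It then compiles and applies the measurement $(I\pm\tilde O)/2$. Since $N\le2d$, this takes polynomial size and implements an observable within $2^{-\Omega(d)}$ of $O$. In particular, the exact FGSM step still succeeds. The gate list is efficiently computable from the public key and the ciphertext.

Consider a classical distinguisher with $\tilde O$ as advice. It builds the gate list from a challenge ciphertext, runs the attacker, and simulates the shots using $\tilde O$. It accepts if the computed margin of the output is below $\Delta/2$. On an encryption of $\tilde O$, it accepts with at least the attacker's success probability, minus $o(1)$.

On an encryption of zeros, the gate list is independent of $O$. The bound for label shots then makes the acceptance probability $o(1)$, on average over $O$. By the security of the encryption, the attacker's success probability is also $o(1)$. ∎
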